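\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Exp}{\mathsf E}
\newcommand{\expect}[1]{{\Exp}\left[#1\right]}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Capa}{\mathsf C}
\newcommand{\Ent}{\mathsf H}
\newcommand{\KL}[2]{\mathsf D\left(#1\,\middle\|\,#2\right)}
\newcommand{\Law}{\mathsf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\title{A Cube-Root Sampling Law for Linear Modulation over Continuous-Time Wiener Phase Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A continuous-time Wiener phase noise channel is considered, with an average power constraint and linear modulation by a fixed, time-limited, piecewise analytic pulse. The receiver takes $L\ge2$ linear measurements per symbol. Its filters are arbitrary, and each may depend on all earlier measurements. The capacity pre-log, optimized over all such receivers, is determined for two classes of pulses when $L$ grows as the power $\alpha\ge0$ of the signal-to-noise ratio (SNR). It is $\min\{2/3+\alpha,1\}$ for pulses that satisfy an overlap condition, and no pulse does better. It is $\min\{7/12+\alpha/2,3/4\}$ for the rectangular pulse, and a similar formula holds for one-symbol pulses that vanish to the same order at both ends. For these pulses, two samples per symbol give a rate that is logarithmic in the SNR, while the pre-log of the unsampled channel is reached if and only if $\alpha\ge1/3$. Adaptivity does not increase the pre-log.
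\end{abstract}

\section{Introduction}
\label{Sec:introduction}

Oscillator phase noise leaves the envelope of a waveform unchanged. A digital receiver, however, has to filter before it samples, and a filter turns phase fluctuations into amplitude fading~\cite{FoschiniVannucci}. The rates that can be achieved at high signal-to-noise ratio (SNR) therefore depend on the analog front end. For a matched filter sampled once per symbol, the rate is expected to grow only double-logarithmically~\cite{GhozlanKramer,LapidothMoser}.

The usual remedy is an integrate-and-dump receiver with $L$ samples per symbol. For Wiener phase noise and rectangular pulses, Ghozlan and Kramer~\cite{GhozlanKramer} obtained pre-log $1/2$ from amplitude modulation with $L$ of order $\SNR^{1/3}$. Barletta and Kramer~\cite{BarlettaKramer} included phase modulation and gave the lower bound
\begin{equation}\label{eq:known}
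 \min\{2\alpha,\ (1+\alpha)/2,\ 3/4\}
\end{equation}
on the pre-log for $L=\lceil\SNR^\alpha\rceil$. The upper bounds in~\cite{BarlettaITW,BarlettaRini} concern a simplified model in which the fading is dropped. All of these results fix the front end, and it is noted in~\cite{BarlettaRini} that the processing that would give a sufficient statistic is not known. They leave open whether an unbounded sampling rate is required by the channel or only by the integrate-and-dump filter. For instance, a receiver could use its past samples to steer its local oscillator or to reshape its filters.

This paper answers the question by optimizing over all linear front ends, adaptive or not, for fixed time-limited and piecewise analytic pulses. The pre-log is governed by the effective SNR
\begin{equation}\label{eq:S}
 S=\min\{L\cdot\SNR^{2/3},\ \SNR\}.
\end{equation}
For $L\ge2$, and up to $o(\ln\SNR)$, the capacity is $\ln S$ for pulses that overlap in the sense of Sec.~\ref{subsec:signals}, and it is $\frac12\ln S+\frac14\ln\SNR$ for the rectangular pulse (Theorem~\ref{thm:main}). With overlapping pulses, the best receiver with a fixed $L\ge2$ thus loses exactly one third of the degrees of freedom. The main work is the converse. We show that a small change of the transmitted amplitude can be imitated, at the output of any linear front end, by a small change of the phase noise on several time scales.

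Capacity has been optimized over sampling systems for linear time-invariant Gaussian channels~\cite{ChenEldarGoldsmith,ChenGoldsmithEldar}, and limits of adaptive linear measurements are known for sparse estimation~\cite{AriasCastro}. Our lower bounds use the energy statistic of~\cite{GhozlanKramer,BarlettaKramer}. They also use the recovery of phases from intensities, as in direct detection~\cite{MecozziShtaif,Tasbihi}, and a Jacobian rank argument of the kind applied to oversampled fading channels in~\cite{Dorpinghaus}.

\emph{Notation:} We write $X_1^M=(X_1,\ldots,X_M)$, $j=\sqrt{-1}$, and $x^\star$ for the conjugate of $x$. The symbols $\Exp$, $\Ent$, $I$, and $\mathsf D$ stand for expectation, entropy, mutual information, and relative entropy, in nats. The norm $\|\cdot\|$ is the Euclidean, $\mathcal L^2$, or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a right-continuous function $f$ on an interval $I$, we let $|f|_I$ be the supremum of $|f|$ on $I$ plus the total variation of $f$ on $I$. This norm satisfies $|f_1f_2|_I\le|f_1|_I|f_2|_I$. The letter $C$ denotes positive constants that may change from line to line. They never depend on the SNR, the number of symbols, the number of samples, or the receiver.

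\section{System model}
\label{Sec:system}

As in~\cite{BarlettaKramer}, the received waveform is
\begin{equation}\label{eq:model}
 Y(t)=X(t)e^{j\Theta(t)}+W(t),\qquad \Theta(t)=\Theta(0)+\gamma B(t),\qquad 0\le t\le T.
\end{equation}
Here $\gamma>0$ is fixed, $B$ is a standard Wiener process, $\Theta(0)$ is uniform on $[-\pi,\pi)$, and $W$ is circularly symmetric white Gaussian noise with unit spectral density. These three and the input are mutually independent.

\subsection{Signals and Pulses}
\label{subsec:signals}

A \emph{pulse} is a nonzero complex function $g$ that vanishes outside $[0,Q)$ for some integer $Q$ and is piecewise analytic. This means that $[0,Q)$ splits into finitely many intervals $[a,a')$, on each of which $g$ agrees with a function that is analytic near $[a,a']$. The pulse does not depend on the SNR. With $T=M+Q-1$, the input and its power constraint are
\begin{equation}\label{eq:power}
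 X(t)=\sum_{k=1}^M X_k\,g(t-k+1),\qquad \frac1M\sum_{k=1}^M\expect{|X_k|^2}\le P,
\end{equation}
and we identify $P$ with $\SNR$. Two classes of pulses are singled out.
\begin{itemize}
\item The pulse is \emph{overlapping} if there are $t_1,t_2\in[0,1)$ such that the polynomials
\begin{equation}\label{eq:G}
 G_i(z)=\sum_{m=0}^{Q-1}g(t_i+m)z^m,\qquad i=1,2,
\end{equation}
are nonzero and $G_1/G_2$ is not a constant times an integer power of $z$. This holds for every Nyquist pulse whose shifts overlap, because one can then choose $G_1$ with one term and $G_2$ with at least two. Examples are triangular and Tukey pulses, and sinc or raised-cosine pulses truncated to several symbol intervals.
\item The pulse is \emph{symbol-limited of order $s$} if $Q=1$ and both $|g(t)|/t^s$ and $|g(1-t)|/t^s$ have finite nonzero limits as $t\downarrow0$. The rectangular pulse has $s=0$, and the cosine-squared pulse of~\cite{GhozlanKramer} has $s=2$.
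\end{itemize}

\subsection{Receivers with a Finite Number of Samples}
\label{Sec:receiver}

A \emph{receiver with $N$ samples} computes
\begin{equation}
 Y_m=\int_0^T Y(t)\,\phi_m(t)^\star\diff t,\qquad m=1,\ldots,N,
\end{equation}
where the filter $\phi_m\in\mathcal L^2[0,T]$ is any measurable function of $Y_1^{m-1}$. The filters may depend on $P$, and they need not be causal or short. By Gram--Schmidt orthogonalization we may assume that they are orthonormal. The receiver is \emph{non-adaptive} if the filters are deterministic.

For $y\in\mathbb C^N$, let $\Phi_y:\mathcal L^2[0,T]\to\mathbb C^N$ take the inner products with the filters that are used when the samples are $y$. Then $\|\Phi_y\|\le1$. Given $X(\cdot)e^{j\Theta(\cdot)}=f$, the vector ${\bf Y}=Y_1^N$ has density
\begin{equation}\label{eq:density}
 \pi^{-N}\exp\left(-\|y-\Phi_yf\|^2\right),
\end{equation}
and ${\bf W}={\bf Y}-\Phi_{\bf Y}f$ is a standard complex Gaussian vector. We write $\Law_x$ for the law of ${\bf Y}$ when the input waveform is $x$.

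\subsection{Capacity}

The capacity with $L$ samples per symbol is
\begin{equation}\label{eq:capacity}
 \Capa(P,L)=\limsup_{M\to\infty}\frac1M\sup I(X_1^M;{\bf Y}),
\end{equation}
where the supremum is over the inputs that satisfy~\eqref{eq:power} and over all receivers with $LM$ samples.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$ and a time-limited, piecewise analytic pulse $g$, and let $S=\min\{LP^{2/3},P\}$. The following hold as $P\to\infty$, uniformly over the integers $L\ge2$.
\begin{itemize}
\item[(a)] For every such pulse, $\Capa(P,L)\le\ln S+o(\ln P)$.
\item[(b)] If $g$ is overlapping, then $\Capa(P,L)=\ln S+o(\ln P)$.
\item[(c)] If $g$ is symbol-limited of order $s$, then
\[
 \Capa(P,L)=\frac12\ln S+\frac{\ln P}{4(s+1)}+o(\ln P).
\]
\end{itemize}
The rates in (b) and (c) are achieved by non-adaptive receivers.
\end{theorem}

The lower bounds are proved in Sec.~\ref{Sec:lower} and the upper bounds in Sec.~\ref{Sec:upper}. In both sections $P$ exceeds a threshold that does not depend on $L$ or $M$.

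\section{Lower bound on capacity}
\label{Sec:lower}

In this section $X_k=\sqrt P\,u_k$ with $|u_k|\le1$, and $x_u(t)=\sum_ku_kg(t-k+1)$.

\subsection{Amplitude Modulation}

Suppose that the amplitude is measured by integrating over a gate of length $\tau$. The additive noise causes a relative error with variance of order $1/(P\tau)$, and the fading causes one with variance of order $\tau^2$. We balance the two and set
\begin{equation}\label{eq:tau}
 \tau=P^{-1/3},\qquad L'=\min\left\{\lfloor L/2\rfloor,\ \lceil P^{1/3}/\ln P\rceil\right\}.
\end{equation}
Uniformly in $L$, we then have $L'\tau\to0$ and
\begin{equation}\label{eq:LS}
 \ln(L'/\tau^2)=\ln S+O(\ln\ln P).
\end{equation}

Fix $t_0\in[0,1)$. A \emph{probe} at a time $t\in t_0+\mathbb Z$ consists of $L'$ filters, the $i$-th of which equals $\tau^{-1/2}$ on the gate $[t+(i-1)\tau,t+i\tau)$ and vanishes elsewhere. From their outputs $Y_1,\ldots,Y_{L'}$ we form
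\begin{equation}\label{eq:V}
 V=\frac1{L'}\sum_{i=1}^{L'}\frac{|Y_i|^2-1}{P\tau}.
\end{equation}

\begin{lemma}\label{lem:probe}
The mean $q(u)=\expect{V\mid u}$ is a Hermitian form in at most $Q$ symbols. Its coefficients converge to those of $|x_u(t)|^2$ as $P\to\infty$, uniformly in $L$. Moreover, $\Var[V\mid u]\le C\tau^2/L'$.
\end{lemma}

\begin{IEEEproof}
For large $P$, all gates lie in one interval on which $x_u$ and its derivative are bounded by $C$. The $i$-th term of~\eqref{eq:V} has mean $\tau^{-2}\iint x_u(a)x_u(a')^\star e^{-\gamma^2|a-a'|/2}\diff a\diff a'$, with both integrals over the gate. Since $L'\tau\to0$, this proves the claims on the mean.

Let a gate start at $t'$, and let $F$ be the average of $e^{j\Theta}$ over it. Since $(P\tau)^{-1/2}=\tau$, we have
\[
 \frac{Y_i}{\sqrt{P\tau}}=x_u(t')F+O(\tau)+\tau W_i,\qquad
 0\le1-|F|^2\le\frac1{2\tau^2}\iint(\Theta(a)-\Theta(a'))^2\diff a\diff a'.
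\]
Hence $|Y_i|^2/(P\tau)$ differs from $|x_u(t')|^2$ by at most $C\tau$ in root mean square. Given $u$, the modulus $|Y_i|$ depends only on $W_ie^{-j\Theta(t')}$ and on the increments of $\Theta$ inside the gate. The $L'$ moduli are therefore conditionally independent, and the variance bound follows.
\end{IEEEproof}

\subsection{Phase Modulation with Symbol-Limited Pulses}

Let the amplitudes $|u_k|$ be uniform on $[1/2,1]$ and the phase increments $\angle u_{k+1}-\angle u_k$ be uniform on $[\pi/4,3\pi/4]$, all independently, with $\angle u_1=0$. Place one probe in each symbol interval, at an offset $t_0\in(0,1)$ with $g(t_0)\ne0$. By Lemma~\ref{lem:probe}, it gives an estimate of $|u_k|$ with mean squared error at most $C\tau^2/L'$.

One more sample per symbol is enough for the phase. Put $\tau_0=P^{-1/(2s+2)}$. On $[k-\tau_0,k+\tau_0)$ use the unit-norm filter proportional to $g(t-k+1)+g(t-k)$. For large $P$, all filters have disjoint supports. Let $E_-$ and $E_+$ be the energies of $g$ on $[1-\tau_0,1)$ and $[0,\tau_0)$. Both are of exact order $\tau_0^{2s+1}$, so $\lambda=E_-/(E_-+E_+)$ stays away from $0$ and $1$. After division by $\sqrt{P(E_-+E_+)}$, the sample equals
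\[
 e^{j\Theta(k)}\left(\lambda u_k+(1-\lambda)u_{k+1}\right)
\]
plus an error whose mean square is at most $C\tau_0+C/(P\tau_0^{2s+1})\le C\tau_0$.

By the law of cosines, the phase increment is a Lipschitz function of $|u_k|$, $|u_{k+1}|$, and $|\lambda u_k+(1-\lambda)u_{k+1}|$ on the chosen ranges. It can thus be estimated with mean squared error at most $C(\tau_0+\tau^2)\le C\tau_0$. We bound the conditional differential entropy of each input variable by that of a Gaussian variable with the same mean squared error. Since $L'+1\le L$, this gives
\begin{equation}
 \Capa(P,L)\ge\frac12\ln\frac{L'}{\tau^2}+\frac12\ln\frac1{\tau_0}-C.
\end{equation}
By~\eqref{eq:LS}, this is the lower bound in Theorem~\ref{thm:main}(c).

\subsection{Phase Modulation with Overlapping Pulses}

For these pulses the envelope also carries the phases. Send independent frames of $b\ge2Q$ symbols, each followed by $Q-1$ zeros. In each frame, place probes at $t_i+k-1$ for $i=1,2$ and $k=Q,\ldots,b$. This uses at most $L$ samples per symbol. The next lemma is proved in Appendix~\ref{App:rank}.

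\begin{lemma}\label{lem:rank}
If $g$ is overlapping, then the map from $u\in\mathbb C^b$ to the values $|x_u(t_i+k-1)|^2$, for $i=1,2$ and $k=Q,\ldots,b$, has a real Jacobian of rank at least $r=2b-4(Q-1)$ at some point.
\end{lemma}

By homogeneity, we can take this point with $\max_k|u_k|<1$. Select $r$ real coordinates of $u$ and $r$ probes that give an invertible Jacobian there. Let these coordinates be uniform on a small fixed cube around the point, and keep the others fixed. Let ${\bf V}$ collect the $r$ statistics~\eqref{eq:V}, and let ${\bf q}(u)$ be its mean.

If the cube is small and $P$ is large, Lemma~\ref{lem:probe} shows that the Jacobian of ${\bf q}$ is close to one invertible matrix on the whole cube. Hence $\|u-u'\|\le C\|{\bf q}(u)-{\bf q}(u')\|$ on the cube. A minimizer $u'$ of $\|{\bf V}-{\bf q}(u')\|$ over the cube therefore estimates $u$ with mean squared error at most $C\tau^2/L'$. The same entropy bound as before gives
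\begin{equation}
 \Capa(P,L)\ge\frac{b-2(Q-1)}{b+Q-1}\,\ln\frac{L'}{\tau^2}-C,
\end{equation}
with $C$ depending on $b$. Since $b$ is arbitrary, the lower bound in Theorem~\ref{thm:main}(b) follows.

\section{Upper bound on capacity}
\label{Sec:upper}

Let $\hat X(\cdot)$ be a waveform that is a function of $X_1^M$ and takes countably many values. It need not have the form~\eqref{eq:power}. We apply the duality bound~\cite{LapidothMoser} conditionally on $\hat X$ and obtain
\begin{equation}\label{eq:duality}
 I(X_1^M;{\bf Y})\le\Ent(\hat X)+I(X_1^M;{\bf Y}\mid\hat X)\le\Ent(\hat X)+\expect{\KL{\Law_X}{\Law_{\hat X}}}.
\end{equation}
We look for a coarse quantizer for which the last term is at most $CT$.

\subsection{Waveforms That No Receiver Can Separate}

Revealing $\Theta$ to the receiver gives the elementary bound
\begin{equation}\label{eq:trivial}
 \KL{\Law_x}{\Law_{\hat x}}\le\|x-\hat x\|^2.
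\end{equation}
By this bound, a relative error $\varepsilon$ at power $p$ costs at most $\varepsilon^2p$ per unit time. The next result says that it also costs at most about $\varepsilon^2p^{2/3}$ per sample.

\begin{proposition}\label{prop:key}
Fix $\gamma>0$, $0<\eta<1$, and an integer $J\ge1$. Let $P\ge2$, let $T\le n$ be integers, and consider any receiver with at most $n$ samples. Let $x,\delta\in\mathcal L^2[0,T]$ with $\|x\|^2\le nP^3$. Let $\cE_0,\ldots,\cE_J$ be a partition of $[0,T)$ such that, for $l=1,\ldots,J$:
\begin{itemize}
\item $\cE_l$ is a union of at most $n$ intervals $[a,a')$, and $|x|^2\le p_l$ on $\cE_l$, where $1\le p_l\le P^2$;
\item $\delta=xw^{(l)}$ on $\cE_l$, where $w^{(l)}$ vanishes outside $\cE_l$ and $|w^{(l)}|_{[i,i+1)}\le\varepsilon_l$ for $i=0,\ldots,T-1$, with $\varepsilon_l>0$.
\end{itemize}
Suppose that $\beta=\max_l\varepsilon_l^2p_l^{2/3}\le P^{-\eta}$. Then, for every real absolutely continuous $\psi$ with $\psi(0)=0$,
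\begin{equation}\label{eq:key}
 \KL{\Law_x}{\Law_{(x-\delta)e^{j\psi}}}\le\frac{\|\psi'\|^2}{\gamma^2}+C\int_{\cE_0}|\delta|^2\diff t+Cn\beta P^{\eta},
\end{equation}
where $C$ depends only on $\gamma$, $\eta$, and $J$.
\end{proposition}

The proof is in Appendices~\ref{App:key} and~\ref{App:construction}, and its idea is as follows. Raising the variance of the phase fluctuations on a time scale $\sigma$ by a relative amount $\varepsilon/\sigma$ lowers the local mean of $e^{j\Theta}$ by a relative amount of order $\varepsilon$. This imitates an amplitude change, at a cost of $(\varepsilon/\sigma)^2$ in relative entropy for each cell of length $\sigma$. The imitation leaves a centered error in every cell that is used. However, $n$ samples carry only $O(n\ln P)$ nats about these errors. As far as the receiver can tell, the errors can therefore be replaced by an error that occupies about $n$ cells. This new error is treated in the same way on a finer scale. If we stop at scale $\sigma$ and hide what remains in the additive noise, the total cost is about
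\[
 n\varepsilon^2\left(\sigma^{-2}+p\sigma\right),
\]
which is of order $n\varepsilon^2p^{2/3}$ for $\sigma=p^{-1/3}$.

In both applications below we fix $0<\eta<1/4$ and put $\rho=P^{1/2+\eta}$. Two kinds of rare inputs can be dealt with at once.

First, the symbols are quantized in groups of bounded size, and each symbol belongs to at most $Q$ groups. A group is \emph{heavy} if its norm $a$ exceeds $\rho$. Its entries are then rounded to $\mathbb Z+j\mathbb Z$, and the result has a prefix-free description of at most $C\ln(2+a)\le Ca^2\rho^{-2}\ln(2+\rho)$ nats. By~\eqref{eq:power}, the heavy groups and the flags that mark them add at most $CT$ to $\Ent(\hat X)$.

Second, both quantizers satisfy $|X(t)-\hat X(t)|\le C\rho\le CP$. Inputs with $\|X\|^2>TP^3$ have probability at most $CP^{-2}$, so by~\eqref{eq:trivial} they add at most $CT$ to the last term of~\eqref{eq:duality}. We may thus assume that the energy condition of Proposition~\ref{prop:key} holds.

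\subsection{General Pulses}

If $L\ge P^{1/3}$, then revealing $\Theta$ gives $\Capa(P,L)\le\ln(1+CP)$, which is enough. Assume $L<P^{1/3}$. Fix an integer $b$, increase $T$ to a multiple of $b$, and cut $[0,T)$ into blocks of length $b$. On each block the waveform $x$ is determined by a group ${\bf x}$ of $d=b+Q-1$ symbols, where missing symbols are zero. We quantize each block separately. The quantizer has to be finer where $|x(t)|$ is small, because the phase noise is less harmful there. The following lemma, proved in Appendix~\ref{App:cover}, provides such a quantizer.

\begin{lemma}\label{lem:cover}
Let $\rho\ge1$ and $0<\Delta\le1$. The ball $\|{\bf x}\|\le\rho$ has a quantizer with at most $(C\rho^{4/3}/\Delta^2)^d$ values such that, everywhere on the block,
\begin{equation}\label{eq:cover}
 |x(t)-\hat x(t)|\le C\Delta\max\{1,|x(t)|\}^{1/3}.
\end{equation}
Here $C$ depends only on $g$ and $b$.
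\end{lemma}

We use this quantizer with $\Delta=P^{-\eta}L^{-1/2}$ on the blocks that are not heavy. Since $\rho^{4/3}/\Delta^2\le SP^{4\eta}$, we get
\begin{equation}\label{eq:entropy1}
 \Ent(\hat X)\le T\,\frac db\,(\ln S+4\eta\ln P)+CT.
\end{equation}
Let $\delta=x-\hat x$, $J=\lfloor2/\eta\rfloor$, and $p_l=P^{l\eta}$. For $1\le l\le J$, let $\cE_l$ consist of the times in non-heavy blocks at which $p_{l-1}\le|x(t)|^2<p_l$. For large $P$, every remaining time either has $|x(t)|<1$ or lies in a heavy block. Hence $|\delta|\le C$ on $\cE_0$. On $\cE_l$, \eqref{eq:cover} gives $|\delta/x|\le C\Delta p_{l-1}^{-1/3}$.

We also need to bound the variation of $\delta/x$. Consider a finite-dimensional space of functions that are analytic near a compact interval. Its nonzero members have a bounded number of zeros in that interval, by compactness of the unit sphere and Hurwitz's theorem. On each analytic piece of a block, the functions $|x|^2-p_l$ and the real and imaginary parts of $(\delta'x-\delta x')(x^\star)^2$ belong to a fixed space of this kind. Up to finitely many points, $\cE_l$ therefore consists of at most $C$ intervals $[a,a')$ per block, on each of which the real and imaginary parts of $\delta/x$ are monotone.

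Proposition~\ref{prop:key} now applies with $\psi=0$, $n=\lceil C\rceil LT$, and $\varepsilon_l=C\Delta p_{l-1}^{-1/3}$, because
\[
 \beta\le C\Delta^2P^{2\eta/3}\le P^{-\eta}/L
\]
for large $P$. It gives $\KL{\Law_x}{\Law_{\hat x}}\le CT$. From~\eqref{eq:duality} and~\eqref{eq:entropy1} we conclude that
\begin{equation}
 \Capa(P,L)\le\left(1+\frac{Q-1}b\right)(\ln S+4\eta\ln P)+C.
\end{equation}
Since $b$ and $\eta$ are arbitrary, this proves Theorem~\ref{thm:main}(a) and completes the proof of (b).

\subsection{Symbol-Limited Pulses}

Now $T=M$, and each symbol is a group. Put $\tau_1=\rho^{-1/(s+1)}$ and
\[
 \varepsilon=\begin{cases}P^{-\eta}L^{-1/2}\rho^{-2/3},&L<P^{1/3},\\ \rho^{-1},&L\ge P^{1/3}.\end{cases}
\]
In both cases $\varepsilon\le\sqrt{\tau_1}$ and $1/\varepsilon\le\sqrt S\,P^{2\eta}$. Call a symbol \emph{regular} if $1\le|X_k|\le\rho$. For a regular symbol, round $\ln|X_k|$ to a multiple of $\varepsilon$ and $\angle X_k$ to a multiple of $\sqrt{\tau_1}$. Then $\hat X_k=X_k(1-a_k)e^{j\psi_k}$ with $|a_k|\le C\varepsilon$ and $|\psi_k|\le\sqrt{\tau_1}$. Round all other symbols to $\mathbb Z+j\mathbb Z$, and let $\hat X(\cdot)$ be the waveform of the rounded symbols. A regular symbol has at most $C(\ln\rho)/(\varepsilon\sqrt{\tau_1})$ rounded values, so
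\begin{equation}\label{eq:entropy2}
 \frac1M\Ent(\hat X)\le\frac12\ln S+\frac{\ln P}{4(s+1)}+4\eta\ln P+C.
\end{equation}

Split the interval of each regular symbol into two edges of length $\tau_1$ and a middle part. Let $\psi$ be the continuous function that equals $\psi_k$ on the middle part, is linear on the edges, and vanishes at the integers and on the intervals of the other symbols. Then $\|\psi'\|^2\le2M$. Put $\delta=x-\hat xe^{-j\psi}$. On a middle part, $\delta=a_kx$. On an edge, $|\delta|\le C\rho\tau_1^{s+1/2}$, so the energy of $\delta$ there is at most $C\rho^2\tau_1^{2s+2}=C$. On the intervals of the other symbols, $|\delta|\le C$.

We apply Proposition~\ref{prop:key} with $J=1$ and $n=LM$. If $L<P^{1/3}$, let $\cE_1$ be the union of the middle parts, with $p_1=C\rho^2$ and $\varepsilon_1=C\varepsilon$. Then $\beta\le P^{-\eta}/L$ for large $P$. If $L\ge P^{1/3}$, then $|\delta|\le C$ on the middle parts too, so we take $\cE_1$ empty and let $\varepsilon_1\to0$. In both cases $\KL{\Law_x}{\Law_{\hat x}}\le CM$. Since $\eta$ is arbitrary, \eqref{eq:duality} and~\eqref{eq:entropy2} complete the proof of Theorem~\ref{thm:main}(c).

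\section{Discussion}
\label{Sec:discussion}

Let $L\ge2$ satisfy $\ln L/\ln\SNR\to\alpha\ge0$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:prelog}
 \lim_{\SNR\to\infty}\frac{\Capa(\SNR,L)}{\ln\SNR}=
 \begin{cases}
 \min\{2/3+\alpha,\ 1\},&\text{overlapping pulses},\\
 \min\{7/12+\alpha/2,\ 3/4\},&\text{rectangular pulse},\\
 \min\{5/12+\alpha/2,\ 7/12\},&\text{cosine-squared pulse}.
 \end{cases}
\end{equation}
The upper bounds for $L\ge P^{1/3}$ hold for each $M$ and do not depend on $L$. Letting $L\to\infty$ along an orthonormal basis shows that the saturation values in~\eqref{eq:prelog} are the pre-logs of a receiver that has the whole waveform. In each case they are reached exactly when $\alpha\ge1/3$. The cube root that appears as a sufficient condition for amplitude modulation in~\cite{GhozlanKramer,BarlettaKramer} is therefore necessary for every linear front end, including one that uses digital phase tracking to control its filters.

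For the rectangular pulse, \eqref{eq:prelog} exceeds~\eqref{eq:known} for every $\alpha<1/2$. Two samples per symbol give $7/12$, where~\eqref{eq:known} gives zero. The gain comes from choosing the length of the gates separately from their number. Our constraint is on the number of samples, whereas~\cite{BarlettaKramer} constrains the time resolution. The filters of Sec.~\ref{Sec:lower} become shorter as the SNR grows, even when $L$ is fixed.

The loss for $\alpha<1/3$ is caused by linearity. The lower bounds use the samples of a probe only through the number~\eqref{eq:V}. A front end that may square and add before sampling thus reaches the saturation values with two numbers per symbol.

Theorem~\ref{thm:main} determines the capacity only up to $o(\ln\SNR)$. It does not give the exact pre-log for $L=1$ or for pulses outside the two classes. It also does not cover pulses of infinite duration or pulses that vary with the SNR.

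\section{Conclusions}
\label{Sec:conclusion}

We have found the capacity pre-log of the continuous-time Wiener phase noise channel with the best adaptive linear front end, for overlapping and symbol-limited piecewise analytic pulses and at least two samples per symbol. The fading caused by filtering is fully accounted for. With $L$ samples per symbol, the envelope is resolved at the effective SNR~\eqref{eq:S}. Short non-adaptive filters attain the resulting pre-log, and no choice of filters improves on it.

\appendices

\section{Proof of Proposition~\ref{prop:key}}
\label{App:key}

In Appendices~\ref{App:key} and~\ref{App:construction}, constants depend only on $\gamma$, $\eta$, $J$, and any subscript shown. We write $a\prec a'$ if $a\le C_\lambda P^\lambda a'$ for every $\lambda>0$. Extra samples can only increase the relative entropy, so we assume that there are exactly $n$.

\subsection{Splitting the Phase Noise into Layers}

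Let $R=\lceil P^{\eta/8}\rceil$, so that $\beta\le CR^{-8}$. We make the following definitions for each $l\ge1$, and we drop the index $l$ from $\cE_l$, $p_l$, $\varepsilon_l$, and $w^{(l)}$. Let $K$ be the smallest positive integer with $R^{3K}\ge p$. Then
\begin{equation}\label{eq:K}
 K+1\le8/\eta,\qquad R^K\le Rp^{1/3},\qquad \varepsilon^2R^{2K}\le\beta R^2.
\end{equation}
Put $\sigma_k=R^{-k}$ for $0\le k\le K$, and $\sigma_{K+1}=\sigma_K$. Let $\Lambda_{k,i}(t)=\max\{0,1-|t/\sigma_k-i|\}$, and let $\cN_k$ be the set of $i$ with $((i-1)\sigma_k,(i+1)\sigma_k)\subset\cE$. The $k$-th \emph{layer} is
\begin{equation}\label{eq:layer}
 \theta_k=\kappa\sqrt{\sigma_k}\sum_{i\in\cN_k}\zeta_{k,i}\Lambda_{k,i},\qquad k=1,\ldots,K+1,\qquad\kappa^2=\frac{\gamma^2\eta}{64}.
\end{equation}
The $\zeta_{k,i}$ are independent real standard Gaussian variables, and they are also independent for different $l$. Let $\zeta_k=(\zeta_{k,i})_{i\in\cN_k}$. Let $\zeta$ collect all these vectors, and let $\theta$ be the sum of all layers, over all $k$ and $l$.

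We have $\|\theta_k'\|^2\le4\kappa^2\|\zeta_k\|^2$, and layers with different $l$ live on disjoint sets. By~\eqref{eq:K} it follows that $(2/\gamma^2)\|\theta'\|^2\le\|\zeta\|^2$. So $\zeta\mapsto\theta$ is a contraction into the Cameron--Martin space of a Wiener process with variance $\gamma^2t/2$. The covariance of that process minus the covariance of $\theta$ is then positive semidefinite. Hence the process is distributed as $\theta$ plus an independent Gaussian process.

Now $\gamma B$ is the sum of two independent Wiener processes with variance $\gamma^2t/2$. Splitting one of them as above, we write $\Theta=\Theta^0+\theta$, where $\Theta^0$ is independent of $\zeta$ and contains the other one as an independent summand. By the Cameron--Martin formula~\cite{Bogachev}, shifting this summand by $\psi$ costs $\|\psi'\|^2/\gamma^2$ in relative entropy. The relative entropy between the laws of $\Theta^0$ and $\Theta^0+\psi$ is no larger.

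By the chain rule, it remains to bound the relative entropy for a fixed path of $\Theta^0$, uniformly in that path. We absorb the known factor $e^{j\Theta^0}$ into the filters, which remain orthonormal. Put $U=e^{j\theta}$, and let $\Law_0$ and $\Law_\pm$ be the laws of the samples when the noiseless waveform is $xU$ and $(x\mp\delta)U$, respectively. We must show that $\KL{\Law_0}{\Law_+}$ is bounded by the last two terms of~\eqref{eq:key}.

From now on, all expectations refer to ${\bf Y}=\Phi_{\bf Y}(xU)+{\bf W}$. By~\eqref{eq:density} and the Gaussian bound on the differential entropy of ${\bf Y}$,
\begin{equation}\label{eq:info}
 I(\zeta;{\bf Y})\le n\ln\frac{\expect{\|{\bf Y}\|^2}}n\le n\ln(2P^3+2).
\end{equation}

\subsection{A Change of Variables}

The following lemma is proved in Appendix~\ref{App:construction}. In it, $\nu$ denotes auxiliary randomness that is independent of $(\zeta,{\bf Y})$.

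\begin{lemma}\label{lem:construction}
For each $l\ge1$ there are real square matrices $\Gamma_1,\ldots,\Gamma_K$ and a real vector ${\bf m}$ with the following properties. The matrix $\Gamma_k$ is a function of $({\bf Y},\nu,\zeta_1,\ldots,\zeta_{k-1})$ and has $\|\Gamma_k\|\le1/2$. The vector ${\bf m}$ is a function of $({\bf Y},\nu,\zeta_1,\ldots,\zeta_K)$. Let $H$ be the change of $\theta_1+\cdots+\theta_{K+1}$ caused by adding $\Gamma_k\zeta_k$ to $\zeta_k$ for $k\le K$ and ${\bf m}$ to $\zeta_{K+1}$. Then
\begin{align}
 \sum_{k=1}^K\expect{\|\Gamma_k\|_F^2+\|\Gamma_k\zeta_k\|^2}+\expect{\|{\bf m}\|^2}&\prec n\varepsilon^2R^{2K+1},\label{eq:cost}\\
 \expect{\|\Phi_{\bf Y}(xU(w-jH))\|^2}&\prec n\varepsilon^2R^{2K},\label{eq:first}\\
 p\,\expect{\int_0^T(H^2+\varepsilon|H|)^2\diff t}&\prec n\varepsilon^4R^{4K+1}.\label{eq:second}
\end{align}
\end{lemma}

For the rest of this appendix, $w$ and $H$ denote the sums over $l$ of these functions. The summands with index $l$ vanish outside $\cE_l$. For fixed $(y,\nu)$, define $\zeta^\pm$ by
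\[
 \zeta_k^\pm=(\mathrm I\pm\Gamma_k)\zeta_k\quad(k\le K),\qquad\zeta_{K+1}^\pm=\zeta_{K+1}\pm{\bf m}
\]
for every $l$. Replacing $\zeta$ by $\zeta^\pm$ turns $U$ into $Ue^{\pm jH}$. With $\varphi$ the standard Gaussian density of $\zeta$, put
\[
 q_\pm(\zeta,y\mid\nu)=\varphi(\zeta^\pm)\,\pi^{-n}\exp\left(-\|y-\Phi_y((x\mp\delta)Ue^{\pm jH})\|^2\right)\prod_{l,k}\det(\mathrm I\pm\Gamma_k).
\]
Each $\zeta_k^\pm$ is an invertible affine function of $\zeta_k$ once $y$, $\nu$, and the earlier layers are fixed. Integrating over the layers from the last to the first shows that the $y$-marginal of $q_\pm$ is the density of $\Law_\pm$. In particular, $q_\pm$ is a probability density, although the change of variables depends on $y$.

We compare $q_\pm$ with the true joint density of $(\zeta,{\bf Y})$. The data processing inequality gives
\begin{equation}\label{eq:dpi}
 \KL{\Law_0}{\Law_\pm}\le\Exp\Big[\tfrac12\|\zeta^\pm\|^2-\tfrac12\|\zeta\|^2-\sum_{l,k}\ln\det(\mathrm I\pm\Gamma_k)+\|{\bf W}+{\bf d}_\pm\|^2-\|{\bf W}\|^2\Big],
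\end{equation}
where ${\bf d}_\pm=\Phi_{\bf Y}(xU-(x\mp\delta)Ue^{\pm jH})$. Because $\Gamma_k$, ${\bf m}$, and $\Phi_{\bf Y}$ depend on ${\bf Y}$, the individual first-order terms in~\eqref{eq:dpi} need not have zero mean. We cancel them by adding the two inequalities and using $\KL{\Law_0}{\Law_-}\ge0$. For $\|\Gamma\|\le1/2$ we have $-\ln\det(\mathrm I-\Gamma^2)=\sum_{i\ge1}\operatorname{tr}(\Gamma^{2i})/i\le2\|\Gamma\|_F^2$, and so
\begin{align}
 \KL{\Law_0}{\Law_+}&\le\sum_{l,k}\expect{\|\Gamma_k\zeta_k\|^2+2\|\Gamma_k\|_F^2}+\sum_l\expect{\|{\bf m}\|^2}\nonumber\\
 &\quad+\expect{\|{\bf d}_+\|^2+\|{\bf d}_-\|^2}+2\sqrt{n\,\expect{\|{\bf d}_++{\bf d}_-\|^2}}.\label{eq:sym}
\end{align}
The last term comes from the Cauchy--Schwarz inequality and $\expect{\|{\bf W}\|^2}=n$.

Let $\delta_0$ equal $\delta$ on $\cE_0$ and zero elsewhere. Since $H=0$ on $\cE_0$, we have
\[
 {\bf d}_\pm=\pm\Phi_{\bf Y}\big(xU(w-jH)+\delta_0U\big)+\Phi_{\bf Y}(xUr_\pm),
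\]
where
\[
 r_\pm=-(e^{\pm jH}-1\mp jH)\pm w(e^{\pm jH}-1),\qquad|r_\pm|\le H^2+|w||H|.
\]
The first part of ${\bf d}_\pm$ cancels in ${\bf d}_++{\bf d}_-$. By~\eqref{eq:second} and~\eqref{eq:K}, the second part satisfies $\expect{\|\Phi_{\bf Y}(xUr_\pm)\|^2}\prec n\beta^2R^5$. With~\eqref{eq:cost} and~\eqref{eq:first}, the right-hand side of~\eqref{eq:sym} is therefore at most $C\|\delta_0\|^2$ plus a quantity that is
\[
 \prec n\left(\beta R^3+\beta^2R^5+\beta R^{5/2}\right)\le Cn\beta P^{3\eta/8}.
\]
This proves~\eqref{eq:key}.

\section{Proof of Lemma~\ref{lem:construction}}
\label{App:construction}

We fix $l$ and again drop it from the notation. The construction has $K+1$ steps, and each step uses at most two fresh standard complex Gaussian vectors in $\mathbb C^n$. Together these vectors form $\nu$. Let $\cF_k$ be generated by ${\bf Y}$, by $\zeta_1,\ldots,\zeta_k$, and by the auxiliary vectors of the first $k$ steps. Note that $\zeta_k$ need not be independent of $\cF_{k-1}$, since $\cF_0$ already contains ${\bf Y}$.

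\subsection{Sparse Random Functions}

The \emph{$k$-cells} are the intervals $I_{k,i}=[i\sigma_k,(i+1)\sigma_k)$ in $[0,T)$. There are at most $CnP$ of them. A family $(V_i)$ of nonnegative random variables, indexed by the $k$-cells, is \emph{tame} if $\max_i\expect{V_i^q}\le C_q$ for every $q\ge1$. It is \emph{sparse} if it is tame and $\sum_i\expect{V_i^2}\prec n$.

Sums and products of two tame families are tame, and sums of two sparse families are sparse. The product of a sparse family $(V_i)$ and a tame family $(V_i')$ is also sparse. Indeed, the inequalities of H\"older and Markov give
\[
 \expect{V_i^2V_i'^2}\le P^\lambda\expect{V_i^2}+\expect{V_i^2V_i'^2\,1(V_i'^2>P^\lambda)}\le P^\lambda\expect{V_i^2}+C_\lambda P^{-1}.
\]
None of these rules requires independence.

A random function $f$ has \emph{$k$-size $a$} if the family $(|f|_{I_{k,i}}/a)$ is tame. It is \emph{$k$-sparse of size $a$} if this family is sparse. A function of $(k-1)$-size $a$ has $k$-size $a$. A function that is $(k-1)$-sparse of size $a$ is $k$-sparse of size $\sqrt R\,a$, because each $(k-1)$-cell contains at most $R$ of the $k$-cells.

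The next lemma replaces a centered, locally generated function by a sparse one with nearly the same image under a map into $\mathbb C^n$. It uses the superadditivity of mutual information over independent coordinates, as in information complexity~\cite{BarYossef}. Put $\zeta_{k,i}=0$ for $i\notin\cN_k$. Let $\xi_i=(\zeta_{k,i-1},\ldots,\zeta_{k,i+2})$, and let $\pi_i^0$ be its Gaussian law.

\begin{lemma}\label{lem:thin}
Let $A:\mathcal L^2[0,T]\to\mathbb C^n$ be linear and $\cF_{k-1}$-measurable, with $\|A\|\le P$. Suppose that $f=f_i(\xi_i)$ on each cell $I_{k,i}$, where the function-valued map $f_i(\cdot)$ is $\cF_{k-1}$-measurable and
\[
 \int f_i(z)\,\pi_i^0(\diff z)=0,\qquad|f_i(z)|_{I_{k,i}}\le aV_i(1+\|z\|)^2
\]
for a tame $\cF_{k-1}$-measurable family $(V_i)$. Let $\nu'$ be a fresh auxiliary vector, and put
\[
 Z=Af+a\nu',\qquad\tilde f(t)=\expect{f(t)\mid\cF_{k-1},Z}.
\]
Then $\tilde f$ is $k$-sparse of size $a$, and $\expect{\|A(f-\tilde f)\|^2}\le na^2$.
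\end{lemma}

\begin{IEEEproof}
The vector $A\tilde f$ is the conditional mean of $Af$. Its mean squared error is at most that of the estimate $Z$, which is $na^2$.

Let $\pi_i$ be the conditional law of $\xi_i$ given $(\cF_{k-1},Z)$. The squared Hellinger distance $d_i^2=\int(\sqrt{\diff\pi_i}-\sqrt{\diff\pi_i^0})^2$ is at most $\min\{2,\KL{\pi_i}{\pi_i^0}\}$. On $I_{k,i}$ we have $\tilde f=\int f_i\diff(\pi_i-\pi_i^0)$, so the Cauchy--Schwarz inequality gives
\[
 |\tilde f|_{I_{k,i}}\le aV_i\left(2\int(1+\|z\|)^4\,(\pi_i+\pi_i^0)(\diff z)\right)^{1/2}d_i.
\]
The square roots form a tame family by Jensen's inequality. It is thus enough to show that $(d_i)$ is sparse. We have
\begin{align*}
 \sum_i\expect{d_i^2}&\le\sum_iI(\xi_i;\cF_{k-1},Z)\stackrel{(a)}{\le}4I(\zeta_k;\cF_{k-1},Z)\\
 &\stackrel{(b)}{\le}4I(\zeta;{\bf Y})+4n\ln\left(1+\frac{\expect{\|Af\|^2}}{na^2}\right)\stackrel{(c)}{\le}Cn\ln P.
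\end{align*}
Step $(a)$ holds because the $\xi_i$ with $i$ in one residue class modulo $4$ are independent. Step $(b)$ uses the chain rule, the independence of the layers and of the auxiliary vectors, and the Gaussian bound on $I(\zeta_k;Z\mid\cF_{k-1})$. Step $(c)$ follows from~\eqref{eq:info} and $\expect{\|Af\|^2}\le CP^2Ta^2$.
\end{IEEEproof}

\subsection{The Recursion}

Let $\mu_k(t)=\expect{e^{j\theta_k(t)}}=\exp(-\frac12\kappa^2\sigma_k\sum_{i\in\cN_k}\Lambda_{k,i}(t)^2)$, and put $F_k=e^{j\theta_k}/\mu_k$. From~\eqref{eq:layer} we get
\begin{equation}\label{eq:F}
 |F_k-1|_{I_{k,i}}\le C\sqrt{\sigma_k}\,(1+\|\xi_i\|),\qquad|1/F_k|_{I_{k,i}}\le C(1+\|\xi_i\|).
\end{equation}
For $0\le k\le K+1$, define the $\cF_k$-measurable operator
\[
 A_kf=\Phi_{\bf Y}\Big(1_\cE\,xf\prod_{k'\le k}e^{j\theta_{k'}}\prod_{k'>k}\mu_{k'}\Big).
\]
Then $\|A_k\|^2\le p$, $A_kf=A_{k-1}(F_kf)$, and $A_{K+1}f=\Phi_{\bf Y}(1_\cE\,xUf)$.

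Put $a_k=\varepsilon/\sqrt{\sigma_k}$. We construct $\cF_k$-measurable functions $w_k$ and $\omega_k$ that vanish outside $\cE$ and satisfy
\begin{itemize}
\item[(i)] $w_k$ has $k$-size $a_k$;
\item[(ii)] $\omega_k$ is $k$-sparse of size $\varepsilon$;
\item[(iii)] $\expect{\|A_k(w_k-\omega_k)\|^2}\le Cna_k^2$.
\end{itemize}
Here $w_k$ is the actual error after $k$ steps, and $\omega_k$ is its sparse substitute. We start from $w_0=\omega_0=w$, for which (ii) holds because $T\le n$. The number of steps is bounded by~\eqref{eq:K}, so the constants may grow from one step to the next. Let $1\le k\le K$, and assume (i)--(iii) for $k-1$.

\emph{1) Interpolation.} Put $c_{k,i}=\omega_{k-1}(i\sigma_k)$ if $i-1,i,i+1\in\cN_k$ and $|\omega_{k-1}(i\sigma_k)|\le\kappa^2\sigma_k/6$. Otherwise put $c_{k,i}=0$. The function $c_k=\sum_ic_{k,i}\Lambda_{k,i}$ has $k$-size $\varepsilon$ and is $k$-sparse of size $\sqrt R\,\varepsilon$. We claim that
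\begin{equation}\label{eq:interp}
 \omega_{k-1}-c_k\ \text{is $k$-sparse of size $\varepsilon$.}
\end{equation}
This function has $k$-size $\varepsilon$. To bound the sum of its squared cell norms, we consider four kinds of $k$-cells.
\begin{itemize}
\item At most $Cn$ cells lie within $3\sigma_k$ of an endpoint of an interval of $\cE$. They contribute at most $Cn\varepsilon^2$ in expectation.
\item Some cells have an endpoint at which $|\omega_{k-1}|>\kappa^2\sigma_k/6$. By~\eqref{eq:K}, $\sigma_k/\varepsilon\ge1/(R\sqrt\beta)\ge R^3/C$. For each cell, this event therefore has probability at most $C_qP^{-q}$ for every $q$. These cells also contribute at most $Cn\varepsilon^2$ in expectation.
\item Each $(k-1)$-cell has one last $k$-cell. On it, the norm of $\omega_{k-1}-c_k$ is at most $C$ times the sum of the norms of $\omega_{k-1}$ on that $(k-1)$-cell and the next one.
\item On every other cell, $c_k$ is the linear interpolant of $\omega_{k-1}$. The norm of the difference is then at most three times the variation of $\omega_{k-1}$ on the closed cell. Within one $(k-1)$-cell $I$, these variations add up to at most $|\omega_{k-1}|_I$, so their squares add up to at most $|\omega_{k-1}|_I^2$.
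\end{itemize}
By (ii) for $k-1$, the last two kinds contribute $\prec n\varepsilon^2$ in expectation. This proves~\eqref{eq:interp}.

\emph{2) Imitation.} The imaginary part of $c_k$ is a phase change already. To imitate the real part, define the tridiagonal matrix $\Gamma_k$ and the corresponding change $\chi_k$ of $\theta_k$ by
\begin{equation}\label{eq:Gamma}
 (\Gamma_k\zeta_k)_i=-\frac{\Re\{c_{k,i}\}}{\kappa^2\sigma_k}\,(\zeta_{k,i-1}+\zeta_{k,i}+\zeta_{k,i+1}),\qquad
 \chi_k=\kappa\sqrt{\sigma_k}\sum_{i\in\cN_k}(\Gamma_k\zeta_k)_i\Lambda_{k,i}.
\end{equation}
The entries of $\Gamma_k$ are at most $1/6$ in modulus, so $\|\Gamma_k\|\le1/2$. The function $\chi_k$ has $k$-size $a_k$ and is $k$-sparse of size $\sqrt R\,a_k$.

Let $\Exp_0$ denote integration of $\zeta_k$ against the standard Gaussian law, with all $\cF_{k-1}$-measurable quantities held fixed. We have $\Exp_0[F_k]=1$ and $\Exp_0[\chi_k]=0$. Gaussian integration by parts gives $\Exp_0[\zeta_{k,i}F_k]=j\kappa\sqrt{\sigma_k}\,\Lambda_{k,i}$ for $i\in\cN_k$. Since $\Lambda_{k,i-1}+\Lambda_{k,i}+\Lambda_{k,i+1}=1$ on the support of $\Lambda_{k,i}$, we obtain
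\[
 \Exp_0[j\chi_kF_k]=\Re\{c_k\}.
\]
It follows that the function
\begin{equation}\label{eq:v}
 v_k=(w_{k-1}-j\Im\{c_k\}-j\chi_k)(F_k-1)+\Re\{c_k\}
\end{equation}
satisfies $\Exp_0[v_k]=0$.

\emph{3) Replacement by sparse functions.} On $I_{k,i}$, both $\chi_k$ and $v_k$ are determined by $\xi_i$ and $\cF_{k-1}$. Lemma~\ref{lem:thin} with $A=A_{k-1}$ applies to $\chi_k$ with $a=a_k$. By~\eqref{eq:F} and (i) for $k-1$, it applies to $v_k$ with $a=\varepsilon$. Let $\tilde\chi_k$ and $\tilde v_k$ be the resulting functions. As conditional expectations, both vanish outside $\cE$, and $\tilde\chi_k$ is a real linear combination of the $\Lambda_{k,i}$ with $i\in\cN_k$. Define
\begin{align}
 h_k&=\Im\{c_k\}+\chi_k-\tilde\chi_k,\qquad w_k=w_{k-1}-jh_k,\label{eq:w}\\
 \omega_k&=\left[\omega_{k-1}-c_k+\tilde v_k+j\tilde\chi_k(F_k-1)\right]/F_k.\label{eq:omega}
\end{align}
The function $h_k$ has $k$-size $a_k$ and is $k$-sparse of size $\sqrt R\,a_k$. This gives (i). Property (ii) follows from~\eqref{eq:interp}, Lemma~\ref{lem:thin}, \eqref{eq:F}, and the product rule for sparse families. Substituting~\eqref{eq:v}--\eqref{eq:omega} gives the identity
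\[
 (w_k-\omega_k)F_k=(w_{k-1}-\omega_{k-1})+(v_k-\tilde v_k)-j(\chi_k-\tilde\chi_k).
\]
We apply $A_{k-1}$ to both sides. Lemma~\ref{lem:thin} and (iii) for $k-1$ then give (iii) for $k$.

In the last step, $k=K+1$, we use~\eqref{eq:v}--\eqref{eq:omega} with $c_k=\chi_k=\tilde\chi_k=0$. Statement~\eqref{eq:interp} now holds because $\sigma_{K+1}=\sigma_K$. The rest of the argument is unchanged.

\subsection{The Three Estimates}

The real function $\sum_{k\le K}(\Im\{c_k\}-\tilde\chi_k)$ is a linear combination of the $\Lambda_{K+1,i}$ with $i\in\cN_{K+1}$, because the grids are nested. Let ${\bf m}$ be its vector of coefficients divided by $\kappa\sqrt{\sigma_K}$. Then $H=h_1+\cdots+h_K$ and $w_{K+1}=w-jH$.

By~\eqref{eq:Gamma} and the sparseness of $c_k$,
\[
 \expect{\|\Gamma_k\|_F^2+\|\Gamma_k\zeta_k\|^2}\prec nR\varepsilon^2\sigma_k^{-2}\le n\varepsilon^2R^{2K+1}.
\]
Since $\sqrt R\,\varepsilon\le a_k$, the function $\Im\{c_k\}-\tilde\chi_k$ is $k$-sparse of size $a_k$. Each $k$-cell contains $\sigma_k/\sigma_K$ points of the finest grid, so
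\[
 \expect{\|{\bf m}\|^2}\prec\sum_{k=1}^K\frac1{\sigma_K}\cdot\frac{\sigma_k}{\sigma_K}\cdot na_k^2\le Cn\varepsilon^2R^{2K}.
\]
This proves~\eqref{eq:cost}. By (ii) and (iii) for $K+1$,
\[
 \expect{\|A_{K+1}w_{K+1}\|^2}\le Cna_K^2+2p\,\expect{\|\omega_{K+1}\|^2}\prec n\varepsilon^2(R^K+p\sigma_K).
\]
Since $p\le R^{3K}$, this proves~\eqref{eq:first}. Finally, $h_k^2+\varepsilon|h_k|$ is $k$-sparse of size $\sqrt R\,a_k^2$, so
\[
 \expect{\int_0^T(h_k^2+\varepsilon|h_k|)^2\diff t}\prec\sigma_k\,nRa_k^4\le n\varepsilon^4R^{K+1}.
\]
We have $H^2+\varepsilon|H|\le C\sum_k(h_k^2+\varepsilon|h_k|)$. Summing over $k$ and multiplying by $p\le R^{3K}$ proves~\eqref{eq:second}.

\section{Proof of Lemma~\ref{lem:cover}}
\label{App:cover}

The block splits into finitely many intervals on which all shifts of $g$ are analytic. On each of them $|x(t)|$ and $|x'(t)|$ are at most $C_0\|{\bf x}\|$, for some $C_0\ge1$. For each $r=1,2,4,\ldots$ with $r\le C_0\rho$, choose a set $\mathcal T_r$ of at most $C\rho/r$ times such that every $t$ is within $r/\rho$ of a point of $\mathcal T_r$ in the same interval. Consider the following linear functionals of ${\bf x}\in\mathbb C^d$, each with an assigned range:
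\begin{itemize}
\item the $d$ coordinates multiplied by $\rho^{-1/3}$, with range $\rho^{2/3}$;
\item the values $r^{-1/3}x(t')$ for $t'\in\mathcal T_r$, with range $(2+C_0)r^{2/3}$.
\end{itemize}
Call a functional \emph{admissible} for ${\bf x}$ if its modulus at ${\bf x}$ does not exceed its range. The scaled coordinates are always admissible.

Choose $d$ admissible functionals whose determinant has the largest modulus, as in the construction of a barycentric spanner~\cite{AwerbuchKleinberg}. They are linearly independent. Round their values at ${\bf x}$ to $\Delta(\mathbb Z+j\mathbb Z)$, and let $\hat{\bf x}$ be the vector at which they take the rounded values. The number of possible pairs of a functional and a rounded value is at most
\[
 \frac C{\Delta^2}\Big(\rho^{4/3}+\sum_r\frac\rho r\,r^{4/3}\Big)\le\frac{C\rho^{4/3}}{\Delta^2}.
\]
Since $d$ such pairs determine $\hat{\bf x}$, the bound on the number of values follows.

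By Cramer's rule and maximality, every admissible functional is a linear combination of the chosen ones with coefficients of modulus at most $1$. Its modulus at ${\bf x}-\hat{\bf x}$ is therefore at most $d\Delta$. In particular, $\|{\bf x}-\hat{\bf x}\|\le C\Delta\rho^{1/3}$.

Given $t$, choose $r$ with $r\le\max\{1,|x(t)|\}<2r$, and take the nearby point $t'\in\mathcal T_r$. Then $|x(t')|\le(2+C_0)r$, so the corresponding functional is admissible. Hence
\[
 |x(t)-\hat x(t)|\le d\Delta r^{1/3}+C\Delta\rho^{1/3}\,\frac r\rho\le C\Delta r^{1/3},
\]
where the last step uses $r\le C_0\rho$. This proves~\eqref{eq:cover}.

\section{Proof of Lemma~\ref{lem:rank}}
\label{App:rank}

Let $z$ act on sequences as the unit delay, and let $\bar G_i$ be $G_i$ with conjugated coefficients. Then
\[
 |x_u(t_i+k-1)|^2=(G_i(z)u)_k\,(\bar G_i(z)v)_k\qquad\text{with }v=u^\star.
\]
The real Jacobian has the same rank as the complex Jacobian with respect to $(u,v)$. A minor of the latter is a polynomial in $(u,v)$, and it vanishes identically if it vanishes whenever $v=u^\star$. We may therefore choose $u$ and $v$ independently.

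Take $u_k=a^{-k}$ and $v_k=c^{-k}$ with nonzero $a,c\in\mathbb C$. A perturbation $(a^{-k}\dot u_k,\,c^{-k}\dot v_k)_{k=1}^b$ lies in the kernel of the Jacobian exactly when
\begin{equation}\label{eq:kernel}
 \bar G_i(c)\,(G_i(az)\dot u)_k+G_i(a)\,(\bar G_i(cz)\dot v)_k=0,\qquad i=1,2,\quad Q\le k\le b.
\end{equation}
The determinant of this system is the polynomial
\[
 \Pi(z)=\bar G_1(c)G_2(a)\,G_1(az)\bar G_2(cz)-\bar G_2(c)G_1(a)\,G_2(az)\bar G_1(cz),
\]
whose degree is at most $2Q-2$.

Suppose that $\Pi$ vanishes identically for all $a$ and $c$, and put $f=G_1/G_2$. Then $f(az)/f(a)$ does not depend on $a$. Differentiating at $z=1$ shows that $af'(a)/f(a)$ is constant. The rational function $f$ then has no zero or pole in $\mathbb C\setminus\{0\}$, so it is a constant times a power of $z$. This contradicts the overlap condition.

We can thus fix $a$ and $c$ with $\Pi\ne0$. Elimination in~\eqref{eq:kernel} gives $(\Pi(z)\dot u)_k=(\Pi(z)\dot v)_k=0$ for $2Q-1\le k\le b$. These are $b-2(Q-1)$ linearly independent conditions on each of $\dot u$ and $\dot v$. The kernel has dimension at most $4(Q-1)$, and the lemma follows.

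\end{document}
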